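\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\pr}{pr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{When Do Sum and Product Decoding of ECOC Agree?\\ Mirror Pairs and Root Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error-correcting output code (ECOC) can be decoded by adding the probabilities of its columns or by multiplying them. For exact binary posteriors, it is known on which codes each rule returns the most probable (MAP) class. The two rules also coincide on some codes where neither is MAP. We ask on which codes the \textbf{sum decoder} and the \textbf{product decoder} always agree with each other, and we classify these codes.

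Agreement turns every wall of the decision boundary into a \textbf{mirror}. The mirrors generate a root system in which the classes are minuscule weights and the columns are minuscule coweights. It follows that the decoders agree exactly when the code decodes block by block, with blocks of three kinds: unions of $n$-vs-Rest codes, \textbf{antipodal codes} built on the cross-polytope, and codes whose adjacent classes differ in at most two columns. In that case all additive decoders agree.

For minimum distance $d\geq3$ the classification is fully explicit, and it gives the bound $M\leq(2\log_2d+6)^{n/(2d)}$ for $M$ classes and $n$ columns, with equality for infinitely many codes. Exactly three families of codes make the two decoders agree on the whole ranking of the classes.
\end{abstract}

\section{Introduction}

In ECOC, each of $M$ classes receives a binary word of length $n$, and each column defines a two-class problem \citep{db}. The $n$ estimated probabilities are then combined, usually by a sum or by a product. \citet{kumoi} proved that, with exact probabilities, the product is MAP-consistent only on unions of $n$-vs-Rest ($n$vR) codes, where the sum is MAP-consistent too. A remark in the same paper notes that the two decoders also coincide on the complete code $\{0,1\}^n$, although both can be wrong there.

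These two examples agree for apparently unrelated reasons. On which codes is the choice of decoder irrelevant? For codes that correct at least one error, the answer is as follows.

\begin{quote}
\emph{The decoders always agree if and only if the code is a Cartesian product of unions of $n$vR codes and antipodal codes, cut down by constraints of the form ``factor $i$ carries the word $u$ or factor $k$ carries the word $v$.''}
\end{quote}

We work in the \textbf{noiseless setting}: the column probabilities are $p=C^\top\pi$, where $C$ is the code matrix and $\pi$ is a probability vector on the classes. Our question does not require $\pi$ to be the true posterior. The results therefore also cover nearest-neighbor and kernel estimates that use the same weights in every column, whenever the estimated class probabilities are positive.

\subsection{Contributions}

The argument starts from one fact. If the two decoders share the wall between two classes, then reflection in that wall acts as a signed permutation of the columns. The classification of root systems then applies.

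First, the main theorem classifies the codes on which the decoders agree, and shows that agreement of these two forces agreement of all additive decoders (Theorem~\ref{th:main}). For distance at least three we describe all such codes explicitly (Theorem~\ref{th:explicit}).

Second, we find all codes on which the two rankings of the classes agree (Theorem~\ref{th:rank}). The $n$vR classification of \citet{kumoi} is the equidistant case. We also settle the case of linear codes (Corollary~\ref{cor:linear}).

Third, we give a sharp bound on the number of classes (Theorem~\ref{th:size}). At a fixed relative distance, agreement needs a length exponential in a power of $M$, even when MAP-consistency is not required.

\subsection{Relation to prior work}

\textbf{Consistency of ECOC decoders.} The sum decoder is MAP-consistent exactly on equidistant codes \citep{jh}. The comparison of two classes through votes, and the matching of columns called pair structure, come from \citet{kumoi}. Our mirror pairs relax that notion. Related recent papers study noisy classifiers \citep{rel} and the parameters of $n$vR codes \citep{hir}.

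\textbf{Judgment aggregation (Nehring and Pivato).} This is the closest work outside ECOC. If code words are read as consistent opinions, additive decoders become the additive majority rules of \citet{np}, who study when the outcome does not depend on the rule. As we recall their working paper, it shows that \emph{proximal} spaces have this property and that no other full-dimensional space does. We borrow the term, and we claim no novelty for that case or for the idea of testing adjacent pairs. A code with $n\geq M$ is never full-dimensional. Our contribution is the classification without that hypothesis, and the proofs use none of their results.

\textbf{Medians and reflections.} Proximality is akin to the connected-median conditions of \citet{bc02} and \citet{ben}. Polytopes whose edges define reflections underlie Coxeter matroids \citep{bgw}. Cross-polytopes occur as factors of $\ell_1$-graphs \citep{shp} and of weakly median graphs \citep{bc00}, and their embeddings in cubes are classical \citep{dl}. Those factorizations concern distances, which do not decide our question: for $M\geq8$, the Hadamard and half-vs-half codes have proportional distances but opposite answers. Appendix~\ref{app:proofs} uses the majority argument of \citet{bp} and relations of the 0/1/all type of \citet{ccj}.

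Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:pairs} treats one class pair, and Section~\ref{sec:roots} builds the root system. Section~\ref{sec:main} proves the classifications and Section~\ref{sec:size} the bound. Longer verifications are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Decoders and agreement}

A \textbf{code} is a set $X\subseteq\{\pm1\}^n$ of $M\geq2$ words, which we identify with the classes. As in \citet{kumoi}, no column is constant and no two columns are equal or opposite. Codes are taken up to permuting and negating columns, so a column is a split of the classes. The minimum Hamming distance is $d$.

The decoder receives $f=2p-\mathbf1=\sum_x\pi_xx$. Let $P$ be the convex hull of $X$, let $E$ be its affine hull, and let $U=E-E$. As $\pi$ ranges over the positive probability vectors, $f$ ranges over the relative interior $P^\circ$ of $P$.

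An odd, strictly increasing $\psi:(-1,1)\to\mathbb R$ defines an \textbf{additive decoder} with scores
\[
 D^\psi_x(f)=\sum_jx_j\psi(f_j).
\]
Its \textbf{winners} are the classes of highest score. Up to positive factors and terms independent of $x$, the sum score $\sum_j(1+x_jf_j)/2$ is the case $\psi(z)=z$. Likewise, the product score $\sum_j\log((1+x_jf_j)/2)$ is the case $\psi=\artanh$. We write $S(f)$ for the set of sum winners, which is defined on all of $P$. Note that $S(f)=\{x\}$ for $f$ near $x$.

\begin{definition}[Decoder-independent code]
A code is \textbf{decoder-independent} if all additive decoders have the same set of winners at every $f\in P^\circ$.
\end{definition}

\begin{definition}[Rivals]
Distinct classes $x,x'$ are \textbf{rivals} if $S(f)=\{x,x'\}$ for some $f\in P^\circ$. They are the edges of the \textbf{rival graph}. A code is \textbf{proximal} if any two rivals differ in at most two columns.
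\end{definition}

\subsection{The code families}

A \textbf{union of $n$vR codes} is a code whose set of splits is invariant under all permutations of the classes. Such a code is equidistant.

\begin{definition}[Antipodal codes]\label{def:anti}
Let $r\geq2$. Take one column for each pair $\pm\varepsilon$ of vectors in $\{\pm1\}^r$, and let the word $g_k$ have entry $\varepsilon_k$ in column $\varepsilon$. The \textbf{full antipodal code} consists of the $r$ couples $\pm g_1,\ldots,\pm g_r$ and has $2^{r-1}$ columns. For even $r\geq4$, the \textbf{half antipodal code} keeps the $2^{r-2}$ columns with $\prod_k\varepsilon_k=1$. We use the same names after deleting words, provided that every couple keeps a word and some couple keeps both.
\end{definition}

The words $g_k$ are orthogonal, so an antipodal code has $d=n/2$. The condition on deletions says exactly that the affine hull is unchanged. Table~\ref{tab:families} previews our conclusions.

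\begin{table}[ht]
\centering\small
\caption{Agreement of the sum and product decoders ($M\geq3$).}\label{tab:families}
\begin{tabular}{llll}
\toprule
Code & Same winners & Same ranking & Both MAP\\
\midrule
Union of $n$vR codes & Yes & Yes & Yes\\
1-vs-Rest minus one column & Yes & Yes & No\\
Full antipodal & Yes & Yes & No\\
Half antipodal & Yes & No & No\\
Complete ($n\geq3$), even-weight ($n\geq4$) & Yes & No & No\\
Hadamard ($M\geq8$); linear with $d\geq3$ & No & No & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Blocks}

Let $B_1,\ldots,B_t$ be a partition of the columns. We write $x^i$ and $f^i$ for restrictions to $B_i$. The \textbf{block code} is $X_i=\{x^i:x\in X\}$, and its words are called \textbf{symbols}. Restriction maps $P^\circ$ onto the relative interior of the convex hull of $X_i$.

\begin{definition}[Blockwise decoding]
The code \textbf{decodes blockwise} if
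\begin{equation}\label{eq:block}
 \max_{x\in X}\ip xf=\sum_{i=1}^t\max_{u\in X_i}\ip u{f^i}\qquad\text{for all }f\in P.
\end{equation}
\end{definition}

Equivalently, every sum winner of $X$ carries a sum winner of each block. By continuity, it suffices to check Eq.~\eqref{eq:block} on a dense set.

\section{Class-Pair Comparisons: Mirror Pairs and Rivals}\label{sec:pairs}

Fix $x\neq x'$ and let $T$ be the set of columns on which they differ. The \textbf{vote} of $j\in T$ is $z_j(f)=x_jf_j$, and $\bar z$ is the mean of the votes. Then
\begin{equation}\label{eq:votes}
 D^\psi_x-D^\psi_{x'}=2\sum_{j\in T}\psi(z_j).
\end{equation}
The sum scores tie on the hyperplane $H=\{f\in E:\bar z(f)=0\}$ of $E$. Since $\bar z(x)=1$ and $\bar z(x')=-1$, this hyperplane meets $P^\circ$.

\begin{definition}[Mirror pair]
The pair $x,x'$ is a \textbf{mirror pair} if $T$ has an involution $j\mapsto j^*$, possibly with fixed points, such that
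\begin{equation}\label{eq:mirror}
 z_j+z_{j^*}=2\bar z\quad\text{on }E,\qquad j\in T.
\end{equation}
\end{definition}

It suffices to check Eq.~\eqref{eq:mirror} at the code words. There it says that each class either coincides on $T$ with $x$ or with $x'$, or sides with $x$ on exactly one of $j,j^*$ for every $j$. Pair structure is the case in which all classes other than $x,x'$ are of the second kind.

\begin{lemma}[Comparison of one pair]\label{lem:pair}
(a) For a mirror pair, $D^\psi_x-D^\psi_{x'}$ has the sign of $\bar z$ on $P^\circ$, for every $\psi$.
(b) If the product scores of $x$ and $x'$ are equal on a nonempty relatively open subset of $H\cap P^\circ$, then $x,x'$ is a mirror pair.
\end{lemma}

\begin{proof}
(a) The right side of Eq.~\eqref{eq:votes} is $\sum_j[\psi(z_j)+\psi(z_{j^*})]$. Each bracket has the sign of $z_j+z_{j^*}=2\bar z$.

(b) The equality $\prod_j(1+z_j)=\prod_j(1-z_j)$ holds on an open subset of $H$, so it is an identity of polynomials on $H$. Take $(x+x')/2\in H$ as the origin. All votes vanish there, so they are linear forms on $H$. Every nonconstant factor is irreducible and has constant term $1$. By unique factorization, each form occurs among the $z_j|_H$ as often as its negative. This gives an involution with $z_j+z_{j^*}=0$ on $H$. The affine functions $z_j+z_{j^*}$ and $2\bar z$ vanish on $H$ and equal $2$ at $x$, so they agree on $E$.
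\end{proof}

\begin{lemma}[Examples of mirror pairs]\label{lem:examples}
Every pair at distance at most two is a mirror pair. So is every pair in a union of $n$vR codes or a full antipodal code, and every pair of rivals in a half antipodal code.
\end{lemma}

\begin{proof}
If $|T|\leq2$, fix the one column or exchange the two. In a union of $n$vR codes, match each split in $T$ with its image under the transposition of $x$ and $x'$. Every other class sides with $x$ in exactly one of the two.

In an antipodal code write $f=\sum_kv_kg_k$, where $v_k=\pi_{g_k}-\pi_{-g_k}$ and deleted words have mass zero. Represent each column of $T$ by the vector $\varepsilon$ at which $x$ has entry $+1$. Its vote is $\ip\varepsilon v$. Membership in $T$ fixes the coordinates of $\varepsilon$ that belong to the couples of $x$ and $x'$. Let $\varepsilon^*$ negate all other coordinates. Then $z_\varepsilon+z_{\varepsilon^*}$ does not depend on $\varepsilon$, so it equals $2\bar z$.

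In a half code, $\varepsilon^*$ is again a column if $x'\neq-x$, because $r-2$ signs change. Finally, $g_k$ and $-g_k$ are never rivals. If they tie, both score zero, and every other couple contains a retained word of nonnegative score.
\end{proof}

The next lemma reduces decisions to comparisons between rivals. Its proof is in Appendix~\ref{app:proofs}.

\begin{lemma}[Walking between rivals]\label{lem:walk}
Let $f\in P^\circ$.
\begin{enumerate}
\item[(a)] Every nonempty open $O\subseteq P^\circ$ contains a point $g$ with the following property. On the segment $[g,f)$ the sum winner is unique except at finitely many interior points, at each of which it passes from a class to one of its rivals.
\item[(b)] If $x\notin S(f)$, some rival of $x$ has a larger sum score at $f$.
\item[(c)] The rival graph is connected, and so is its subgraph on $S(f)$.
\end{enumerate}
\end{lemma}

\section{Mirror Pairs Generate a Root System}\label{sec:roots}

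\begin{proposition}[Decomposition into blocks]\label{prop:roots}
Let $\Gamma$ be a connected graph on $X$ whose edges are mirror pairs. The columns can be partitioned into blocks so that the ends of each edge differ in only one block, and each block is used by some edge. Every block is of one of the following kinds:
\begin{enumerate}
\item[(I)] $X_i$ is a union of $n$vR codes with at least three symbols;
\item[(II)] $X_i$ is an antipodal code with $r\geq3$, and it is full if some edge exchanges two opposite symbols of $X_i$;
\item[(III)] the ends of every edge that uses the block differ in at most two columns.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1 (reflections).} For an edge $x,x'$ put $\alpha=(x-x')/2$. Then $\bar z(f)=\ip f\alpha/\ip\alpha\alpha$. The orthogonal reflection $s_\alpha f=f-2\bar z(f)\alpha$ preserves $E$ and sends $x$ to $x'$. It fixes the coordinates outside $T$, and on $E$ it replaces $z_j$ by $z_j-2\bar z=-z_{j^*}$. Thus it agrees on $E$, and hence on $U$, with a signed permutation of the columns. So does every element of the group $W$ generated by these reflections.

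Let $\Phi$ be the set of $W$-images of the edge vectors $\alpha$, and let $Y$ be the $W$-orbit of a code word. Since $\Gamma$ is connected,
\begin{equation}\label{eq:orbit}
 X\subseteq Y\subseteq E\cap\{\pm1\}^n,\qquad \Phi\subseteq\{0,\pm1\}^n,\qquad \operatorname{span}\Phi=U.
\end{equation}

\textbf{Step 2 (integrality).} Put $\alpha^\vee=2\alpha/\ip\alpha\alpha$. For an edge vector $\alpha$ and $y\in Y$, Eq.~\eqref{eq:mirror} gives $\ip{y/2}{\alpha^\vee}=\bar z(y)=(z_j(y)+z_{j^*}(y))/2$. By $W$-invariance,
\begin{equation}\label{eq:minuscule}
 \ip{y/2}{\alpha^\vee}\in\{0,\pm1\}\qquad(y\in Y,\ \alpha\in\Phi).
\end{equation}
Each $\beta\in\Phi$ has the form $(y-y')/2$ with $y,y'\in Y$, so $\ip\beta{\alpha^\vee}\in\mathbb Z$. The set $\Phi$ is stable under its reflections, because $s_{w\alpha}=ws_\alpha w^{-1}$. By Eq.~\eqref{eq:orbit} it is finite, and parallel elements are equal up to sign. Hence $\Phi$ is a reduced crystallographic root system in $U$, with Weyl group $W$.

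\textbf{Step 3 (blocks).} Let $\Phi_1,\ldots,\Phi_t$ be the irreducible components. Denote their spans by $U_i$, their Weyl groups by $W_i$, and the orthogonal projections onto $U_i$ by $\pr_i$. Since $W=\prod_iW_i$, we have
\[
 Y=c+Y_1+\cdots+Y_t,
\]
where $c\perp U$ and $Y_i=\pr_iY$ is a single $W_i$-orbit that affinely spans $U_i$.

Coordinate $j$ takes exactly two values on $Y$. A sum of two sets of reals, each with at least two elements, has at least three elements. So coordinate $j$ varies on exactly one $Y_i$, and we put $j$ in $B_i$. All other coordinates are constant on $Y_i$ and therefore vanish on $U_i$. Each edge vector lies in one $\Phi_i$, so it is supported in $B_i$. Each $\Phi_i$ contains an edge vector because it is $W$-stable.

\textbf{Step 4 (types).} Fix $i$, and put $\lambda_j=\pr_ie_j\neq0$ for $j\in B_i$, where $e_j$ is the $j$th unit vector. By Eq.~\eqref{eq:minuscule}, $Y_i/2$ is an orbit of minuscule weights of $\Phi_i$. By Eq.~\eqref{eq:orbit}, $\ip{\lambda_j}\alpha=\alpha_j\in\{0,\pm1\}$ for $\alpha\in\Phi_i$, so $\lambda_j$ is a minuscule coweight. Moreover, $\ip\cdot{\lambda_j}$ takes only two values on $Y_i$. Appendix~\ref{app:types} goes through the list of minuscule orbits and shows that only (I)--(III) remain.
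\end{proof}

\section{Agreement of the Decoders: The Main Theorem}\label{sec:main}

\subsection{Agreement of the winners}

\begin{theorem}[Main theorem]\label{th:main}
For a code $X$, the following are equivalent:
\begin{enumerate}
\item[(1)] at every $f\in P^\circ$, the sum and product decoders have a common winner;
\item[(2)] $X$ is decoder-independent;
\item[(3)] every pair of rivals is a mirror pair;
\item[(4)] $X$ decodes blockwise for a partition in which each block code is a union of $n$vR codes, an antipodal code, or a proximal code.
\end{enumerate}
\end{theorem}

\begin{proof}
(2)$\Rightarrow$(1) is clear.

(1)$\Rightarrow$(3): Let $S(f)=\{x,x'\}$, and choose an open neighborhood $O\subseteq P^\circ$ of $f$ on which no other class is a sum winner. Where $\bar z>0$ in $O$, the only sum winner is $x$, so $x$ is a product winner. Where $\bar z<0$, the same holds for $x'$. By continuity their product scores are equal on $O\cap H$, and Lemma~\ref{lem:pair}(b) applies.

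(3)$\Rightarrow$(2): Fix $\psi$ and $f$. By Lemmas~\ref{lem:walk}(b) and~\ref{lem:pair}(a), no class outside $S(f)$ maximizes $D^\psi$. By Lemmas~\ref{lem:walk}(c) and~\ref{lem:pair}(a), $D^\psi$ is constant on $S(f)$. Hence its set of winners is $S(f)$.

(3)$\Rightarrow$(4): Apply Proposition~\ref{prop:roots} to the rival graph. We check Eq.~\eqref{eq:block} on the dense set of $f\in P^\circ$ at which $X$ and all $X_i$ have unique sum winners. Let $x$ win in $X$ and $u$ in $X_i$, and suppose $x^i\neq u$. Choose $y\in X$ with $y^i=u$. Take $g$ as in Lemma~\ref{lem:walk}(a), so close to $y$ that $y$ and $u$ are the unique winners at $g$. By linearity, $u$ is the unique winner of $X_i$ on all of $[g,f]$.

Along this segment the winner of $X$ walks from $y$ to $x$. At some point it passes from a word with symbol $u$ to a rival with a symbol $u'\neq u$. These two words tie there and differ only in block $i$. Thus $u'$ ties with $u$, a contradiction. So $X$ decodes blockwise.

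It remains to show that a block of kind (III) is proximal. Let $u,u'$ be rivals in $X_i$, and choose $f\in P^\circ$ at which they are its only winners. Take a convex open neighborhood of $f$ on which no other symbol wins. Moving slightly from $f$ toward a word with symbol $u$ makes $u$ the unique winner, and likewise for $u'$. Lemma~\ref{lem:walk}(a) gives a walk between these two parts of the neighborhood. By Eq.~\eqref{eq:block}, every word on it has symbol $u$ or $u'$. Some pair of rivals of $X$ therefore changes $u$ into $u'$, so these symbols differ in at most two columns.

(4)$\Rightarrow$(1): By Lemma~\ref{lem:examples}, each block code satisfies (3), and hence (2). A sum winner of $X$ thus maximizes the product score of every block, and so it maximizes their total.
\end{proof}

Condition (3) can be tested in polynomial time. Rivalry is a linear program in $\pi$, and Eq.~\eqref{eq:mirror} determines the column $j^*$ from the column $j$.

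\subsection{Codes that correct an error}

For $d\geq3$ we can say exactly how the blocks fit together.

\begin{definition}[Linked product]
Given codes $X_1,\ldots,X_t$, a \textbf{link} is a constraint ``$x^i=u$ or $x^k=v$'', where $i\neq k$, $u\in X_i$ and $v\in X_k$. A \textbf{linked product} is the set of all words of $X_1\times\cdots\times X_t$ that satisfy a given, possibly empty, set of links, provided that every symbol of every $X_i$ occurs.
\end{definition}

One link between two factors describes a hierarchy. The coarse class $u$ is subdivided by the second code, and all other coarse classes carry the default symbol $v$.

\begin{theorem}[Distance at least three]\label{th:explicit}
A code with $d\geq3$ is decoder-independent if and only if it is a linked product whose factors are unions of $n$vR codes or antipodal codes. The factors can be chosen to have minimum distance at least $d$.
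\end{theorem}

The proof, in Appendix~\ref{app:proofs}, applies Eq.~\eqref{eq:block} to posteriors supported on three classes. Masses $0.3,0.3,0.4$ show that two blocks are either unconstrained or joined by one link. Equal masses show that there are no further constraints.

\subsection{Agreement of the rankings}

\begin{theorem}[Rankings]\label{th:rank}
Let $M\geq3$. The following are equivalent:
\begin{enumerate}
\item[(1)] at every $f\in P^\circ$, the sum and product scores order every class pair in the same way;
\item[(2)] every class pair is a mirror pair;
\item[(3)] $X$ is a union of $n$vR codes, a full antipodal code, or 1-vs-Rest with one column deleted.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:pair} gives (1)$\Leftrightarrow$(2). Lemma~\ref{lem:examples} gives (3)$\Rightarrow$(2), since all distances in the last family are at most two.

Assume (2) and apply Proposition~\ref{prop:roots} to the complete graph. Suppose there are two blocks. Choose $x,x'$ that differ in the first, and $y$ that differs from $x$ in the second. Then $x'$ and $y$ differ in both, which is impossible. So there is one block. Kind (I) is on the list. Kind (II) contains two opposite words, so it is full.

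In kind (III) all distances are at most two. Appending a parity column makes them all equal to two. Write the words in bits, and complement columns so that one word is zero. The supports of the others are pairwise intersecting sets of size two, so they form a star or a triangle. The nonconstant columns then form 1-vs-Rest or the 2vR code on four classes, respectively. Hence $X$ is one of these codes with at most one column deleted. Deleting a column from the second gives $\{\pm1\}^2$, the full antipodal code with $r=2$.
\end{proof}

\subsection{Application to code families}

In an equidistant code the sum scores are an increasing affine function of $\pi_x$, so all pairs are rivals. Of the three families in Theorem~\ref{th:rank}, only the first is equidistant. This recovers the $n$vR classification of \citet{kumoi} among equidistant codes, and with it the disagreement on Hadamard codes with $M\geq8$.

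\begin{corollary}[Linear codes]\label{cor:linear}
A binary linear code is decoder-independent if and only if it is a direct sum of even-weight codes and uncoded bits.
\end{corollary}

\begin{proof}
View $X$ as a subgroup of $\{\pm1\}^n$. Let $x=\mathbf1$, and let $x'\neq x$ be a word whose set $T$ of negative entries is minimal. Only $x$ and $x'$ win at their midpoint. Moving slightly toward a point of $H\cap P^\circ$ shows that they are rivals.

If $X$ is decoder-independent, Eq.~\eqref{eq:mirror} shows that the character $y\mapsto y_jy_{j^*}$ equals $1$ exactly on the words that are constant on $T$. So the restriction of $X$ to $T$ has order at most four. The columns in $T$ are distinct characters of this group with value $-1$ at $x'$, whence $|T|\leq2$. Words of minimal support generate $X$. Join two columns when they support a word of weight two. Then $X$ is a direct sum over the connected components, and each carries the even-weight code or the complete code.

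Conversely, a direct sum decodes blockwise, and a single bit is proximal. If two words $x,x'$ of an even-weight code differ in at least four columns, negate two of those columns in both. This gives two other words with sum $x+x'$, so $x,x'$ are not rivals. The even-weight code is thus proximal, and Theorem~\ref{th:main} applies.
\end{proof}

The corollary joins two special cases in \citet{kumoi}. The complete code is a sum of uncoded bits, and the Hadamard code with $M=4$ is the even-weight code of length three.

\section{How Many Classes Can a Decoder-Independent Code Have?}\label{sec:size}

\begin{theorem}[Sharp bound on the number of classes]\label{th:size}
Every decoder-independent code with $d\geq3$ satisfies
\begin{equation}\label{eq:size}
 M\leq(2\log_2d+6)^{n/(2d)}.
\end{equation}
Equality is attained whenever $d\in\{8,32,128,\ldots\}$ and $n$ is a multiple of $2d$.
\end{theorem}

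\begin{proof}
Take the factors of Theorem~\ref{th:explicit}. Let $X_i$ have $M_i$ symbols, $n_i$ columns and distance $d_i\geq d$. Each factor satisfies Eq.~\eqref{eq:size} with its own parameters. For an antipodal code, $n_i=2d_i$ and $d_i\geq2^{r-3}$, so $M_i\leq2r\leq2\log_2d_i+6$. For a union of $n$vR codes this is Lemma~\ref{lem:nvr} in Appendix~\ref{app:proofs}. The function $h(u)=\ln(2\log_2u+6)/(2u)$ decreases for $u\geq1$. Therefore
\[
 \ln M\leq\sum_i\ln M_i\leq\sum_in_ih(d_i)\leq nh(d).
\]
For equality, take the $t$th Cartesian power of the half antipodal code with even $r\geq6$ and no deletions. It has $M=(2r)^t$, $d=2^{r-3}$ and $n=2dt$.
\end{proof}

With relative distance $\delta=d/n$, the bound gives $\log_2n\geq M^{2\delta}/2-3$. For fixed $\delta<1/2$, unrestricted codes need only $O(\log M)$ columns, by the Gilbert--Varshamov bound.

\section{Discussion}

\subsection{When does the choice of decoder matter?}

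Outside the codes of Theorem~\ref{th:main}, the sum and product decoders have disjoint winners on a nonempty open set of posteriors, even with perfect classifiers. On the codes of the theorem, any observed difference comes from outputs that are not of the form $C^\top\pi$.

Agreement can be much cheaper than consistency. The half antipodal code with $r=6$ has 12 classes, 16 columns and distance 8. A product-consistent code with 12 classes and $d\geq3$ needs at least 66 columns. However, on the antipodal code every additive decoder maximizes $\pi_x-\pi_{-x}$, which need not give the MAP class.

\subsection{Limitations and future work}

Proximal blocks are characterized by a test and are not listed. They include the set of bases of every connected matroid on at least three elements, so a short list is not to be expected. They play no role in Theorems~\ref{th:explicit} and~\ref{th:size}.

The noiseless assumption is essential. Suppose $f$ may be any point of $(-1,1)^n$. Then the ends of any edge of $P$ are the only sum winners at some $f$, and their votes are independent variables. The proof of Lemma~\ref{lem:pair}(b) now forces $|T|\leq2$. So no code with $d\geq3$ gives agreement on all inputs. We have not treated repeated columns or ternary codes.

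\section{Conclusion}

Sum and product decoding agree exactly when all walls between decision regions are mirrors, and then all additive decoders agree. The mirrors generate a root system of classical type. Type $A$ supplies the unions of $n$vR codes, types $C$ and $D$ supply the antipodal codes, and in every other case rivals differ in at most two columns. This yields explicit descriptions for distance at least three, for rankings and for linear codes, and a sharp bound on the number of classes.

\begin{thebibliography}{99}\small
\bibitem[Baker and Pixley(1975)]{bp} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.}, 143:165--174, 1975.
\bibitem[Bandelt and Chepoi(2000)]{bc00} H.-J. Bandelt and V.~Chepoi. Decomposition and $l_1$-embedding of weakly median graphs. \emph{European J. Combin.}, 21:701--714, 2000.
\bibitem[Bandelt and Chepoi(2002)]{bc02} H.-J. Bandelt and V.~Chepoi. Graphs with connected medians. \emph{SIAM J. Discrete Math.}, 15:268--282, 2002.
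\bibitem[B\'en\'eteau et~al.(2022)]{ben} L.~B\'en\'eteau, J.~Chalopin, V.~Chepoi, and Y.~Vax\`es. Graphs with $G^p$-connected medians. arXiv:2201.12248, 2022.
\bibitem[Borovik et~al.(2003)]{bgw} A.~V. Borovik, I.~M. Gelfand, and N.~White. \emph{Coxeter Matroids}. Birkh\"auser, 2003.
\bibitem[Bourbaki(2005)]{bour} N.~Bourbaki. \emph{Lie Groups and Lie Algebras}, Chapters 4--6 and 7--9. Springer, 2002 and 2005.
\bibitem[Cooper et~al.(1994)]{ccj} M.~C. Cooper, D.~A. Cohen, and P.~G. Jeavons. Characterising tractable constraints. \emph{Artificial Intelligence}, 65:347--361, 1994.
\bibitem[Deza and Laurent(1997)]{dl} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem[Dietterich and Bakiri(1995)]{db} T.~G. Dietterich and G.~Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{J. Artificial Intelligence Res.}, 2:263--286, 1995.
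\bibitem[Hirasawa et~al.(2026)]{hir} S.~Hirasawa, G.~Kumoi, H.~Yagi, M.~Kobayashi, and T.~Matsushima. New results on codes derived from $n$ vs.\ the rest-type binary classifiers used for ECOC methods. arXiv:2612.13037, 2026.
\bibitem[James and Hastie(1998)]{jh} G.~James and T.~Hastie. The error coding method and PICTs. \emph{J. Comput. Graph. Statist.}, 7:377--387, 1998.
\bibitem[Kumoi(2026)]{kumoi} G.~Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the $n$-vs-Rest codes. arXiv:2611.33044, 2026.
\bibitem[Kumoi et~al.(2026)]{rel} G.~Kumoi, H.~Yagi, M.~Kobayashi, and S.~Hirasawa. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.
\bibitem[MacWilliams and Sloane(1977)]{ms} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem[Nehring and Pivato(2019)]{np} K.~Nehring and M.~Pivato. Majority rule in the absence of a majority. \emph{J. Economic Theory}, 183:213--257, 2019. Working paper: MPRA 46721, 2013.
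\bibitem[Shpectorov(1993)]{shp} S.~V. Shpectorov. On scale embeddings of graphs into hypercubes. \emph{European J. Combin.}, 14:117--130, 1993.
\bibitem[Tops{\o}e(2001)]{top} F.~Tops{\o}e. Bounds for entropy and divergence for distributions over a two-element set. \emph{J. Inequal. Pure Appl. Math.}, 2(2), Article 25, 2001.
\end{thebibliography}

\appendix
\section{Proofs from the Main Text}\label{app:proofs}

\paragraph{Proof of Lemma~\ref{lem:walk}.}
(a) Three distinct sign vectors are never collinear, and their differences lie in $U$. So the set $Z\subseteq E$ on which three given classes have equal sum scores is an affine subspace of codimension two. The affine hull of $Z\cup\{f\}$ is therefore a proper subspace of $E$. Choose $g\in O$ outside these finitely many hulls and outside all tie hyperplanes. Then $[g,f)$ meets no $Z$. Each difference of two scores is affine along the segment and nonzero at $g$. It thus vanishes at most once, and it changes sign if it vanishes at an interior point.

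(b) Apply (a) with a set $O$ on which $x$ is the unique winner. Since $x\notin S(f)$, a rival overtakes $x$ before $f$. It stays ahead of $x$ because their difference is affine.

(c) Choose a point at which $y$ is the unique winner. Repeated use of (b) leads from any class to $y$, so the rival graph is connected. Next, take a convex open neighborhood of $f$ on which all winners lie in $S(f)$. Each $x\in S(f)$ is the unique winner near $(1-\eta)f+\eta x$ for small $\eta>0$. Applying (a) between two such points gives a walk inside $S(f)$. \qed

\paragraph{Proof of Theorem~\ref{th:explicit}.}
If a symbol $u$ of $X_i$ has total mass at least $1/2$, then $u_jf_j\geq0$ for all $j\in B_i$, so $u$ is a sum winner of the block. If the mass exceeds $1/2$, it is the unique winner.

(Sufficiency) Let $f\in P^\circ$ be such that each block has a unique winner $w^i$. For a link ``$x^i=u$ or $x^k=v$'', one of the two symbols has mass at least $1/2$. Hence $w^i=u$ or $w^k=v$. The word $(w^1,\ldots,w^t)$ satisfies all links, so it belongs to $X$. This proves Eq.~\eqref{eq:block} on a dense set, and Theorem~\ref{th:main} applies.

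(Necessity) Use the blocks from the proof of (3)$\Rightarrow$(4). Since $d\geq3$, they are of kind (I) or (II). By Eq.~\eqref{eq:block}, for any masses on the code words, some code word carries the winning symbol of every block that has a unique winner.

\textbf{Step 1 (fibers).} For $i\neq k$ let $R=\{(x^i,x^k):x\in X\}$. For $v\in X_k$ let $F_v=\{u:(u,v)\in R\}$. We claim that $F_v$ is a single symbol or all of $X_i$.

Let $u,u'\in F_v$ be distinct, and let $w\in X_i\setminus\{\pm u,\pm u'\}$. Give mass $0.3$ to a word with symbols $(u,v)$, mass $0.3$ to a word with symbols $(u',v)$, and mass $0.4$ to a word with symbol $w$ in block $i$. Then $v$ is the unique winner of block $k$. Also $w$ is the unique winner of block $i$, by equidistance in kind (I) and by orthogonality in kind (II). Hence $w\in F_v$.

This settles kind (I), which has no opposite symbols. In kind (II), $r\geq3$ provides a symbol $u''\notin\{\pm u,\pm u'\}$, and we have just seen that $u''\in F_v$. If $-u$ is a symbol other than $u'$, the same argument with $u',u''$ puts it in $F_v$. The symbol $-u'$ is treated likewise.

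\textbf{Step 2 (two blocks).} By Step 1, every fiber of $R$ in either direction is a singleton or is full. Some two rivals differ only in block $i$, so some $F_v$ is full. If two of the $F_v$ are full, all fibers in the other direction are full, and $R=X_i\times X_k$.

Suppose exactly one $F_v$ is full. Any other fiber is a singleton $\{u\}$. The fiber of this $u$ in the other direction has at least two elements, so it is full. All the singletons therefore equal $\{u\}$, and $R$ is the link ``$x^i=u$ or $x^k=v$''.

\textbf{Step 3 (all blocks).} Let $w\in\prod_iX_i$ satisfy the links from Step 2. We show by induction on $|I|$ that, for every set $I$ of blocks, some code word agrees with $w$ on $I$. This holds for $|I|\leq2$. For larger $I$, choose three of its elements, and for each take a code word that agrees with $w$ on the rest of $I$. Give these three words mass $1/3$ each. For every $i\in I$, the symbol $w^i$ has mass at least $2/3$. Any sum winner thus agrees with $w$ on $I$. Taking all blocks gives $w\in X$, so $X$ is the linked product.

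\textbf{Step 4 (distances).} Take two rivals that differ in block $i$. For a link ``$x^i=u$ or $x^k=v$'', one of them has $x^i\neq u$, so both have $x^k=v$. Any symbol of $X_i$ can therefore be substituted in block $i$ without leaving $X$. So the minimum distance of $X_i$ is at least $d$. \qed

\begin{lemma}[The bound for unions of $n$vR codes]\label{lem:nvr}
A union of $n$vR codes with $d\geq3$ satisfies $M^\theta\leq2\log_2d+6$, where $\theta=2d/n$.
\end{lemma}

\begin{proof}
Let $a$ be the largest size of the smaller side of a column. Since $d\geq3$, we have $2\leq a\leq M/2$. Put $s=4a(M-a)/M$, so that $4\leq s\leq M$. Counting separated pairs gives $d\binom M2\leq na(M-a)$, that is, $(M-1)\theta\leq s$. The splits with a side of size $a$ give $d\geq\binom{M-2}{a-1}$ and $n\geq\frac12\binom Ma$.

\emph{Case $\theta\leq1$.} Put $\rho=(a-1)/(M-2)\leq1/2$. The function $\rho4^{1-\rho}$ increases to $1$ on $(0,1/2]$, so $d\geq\rho^{-(a-1)}\geq4^{(a-1)(1-\rho)}$. Hence
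\[
 2\log_2d\geq\frac{4(a-1)(M-a-1)}{M-2}=s-4+\frac{2s-4}{M-2}\geq s-4.
\]
By convexity, $M^\theta\leq1+(M-1)\theta\leq1+s$, which proves the claim.

\emph{Case $\theta>1$.} Now $s>M-1$ and $M^\theta\leq M^{M/(M-1)}$. An equidistant code with at least three words has even distance, so $d\geq4$. For $M\leq7$ we get $M^\theta\leq7^{7/6}<10\leq2\log_2d+6$.

Let $M\geq8$, and let $H_2$ be the binary entropy. We use the inequalities $\binom Ma\geq2^{MH_2(a/M)}/\sqrt{2s}$ \citep[Ch.~10, Lemma~7]{ms} and $H_2(q)\geq4q(1-q)$ \citep{top}. They give $d>n/2\geq2^s/(4\sqrt{2M})$, so
\[
 2\log_2d+6>2M-1-\log_2M.
\]
Since $2^u\leq1+u$ on $[0,1]$, we also have $M^{M/(M-1)}\leq M+\frac87\log_2M$. Finally, $M-1\geq\frac{15}7\log_2M$ for $M\geq8$.
\end{proof}

\section{The Root-System Types in Proposition~\ref{prop:roots}}\label{app:types}

In an irreducible reduced root system, a nonzero vector $\mu$ is a \textbf{minuscule weight} if $\ip\mu{\alpha^\vee}\in\{0,\pm1\}$ for all roots $\alpha$. A nonzero vector $\lambda$ is a \textbf{minuscule coweight} if $\ip\lambda\alpha\in\{0,\pm1\}$ for all roots. In the standard coordinates $\epsilon_k$, their Weyl orbits are as follows \citep[Ch.~VIII, \S7.3, and the plates of Ch.~VI]{bour}.

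\begin{center}\small
\begin{tabular}{lll}
\toprule
Type & Weight orbits & Coweight orbits\\
\midrule
$A_{N-1}$ & centered indicators of $a$-subsets, $1\leq a<N$ & the same\\
$B_r$ ($r\geq2$) & $\{\pm\frac12\}^r$ & $\{\pm\epsilon_k\}$\\
$C_r$ ($r\geq3$) & $\{\pm\epsilon_k\}$ & $\{\pm\frac12\}^r$\\
$D_r$ ($r\geq4$) & $\{\pm\epsilon_k\}$; each parity class of $\{\pm\frac12\}^r$ & the same\\
$E_6$ & an orbit of size 27; its negative & the same\\
$E_7$ & an orbit of size 56 & the same\\
$E_8,F_4,G_2$ & none & none\\
\bottomrule
\end{tabular}
\end{center}

We identify the symbols of $X_i$ with their weights $\pr_ix/2$ in the orbit $\Omega=Y_i/2$. The proof of Proposition~\ref{prop:roots} supplies four facts.
\begin{itemize}
\item Each $\lambda_j$ takes two values on $\Omega$, and these define the split of column $j$.
\item Distinct columns have $\lambda_j\neq\pm\lambda_{j'}$, since their splits differ.
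\item The set of splits is $W_i$-invariant, since $W_i$ acts by signed permutations of the columns.
\item $X_i$ and $\Omega$ have the same affine hull, and an edge with root $\alpha$ changes exactly the columns with $\ip{\lambda_j}\alpha\neq0$.
\end{itemize}
A root of classical type has at most two nonzero standard coordinates. So if every $\lambda_j$ is a coordinate functional $\pm\epsilon_k$, the block is of kind (III).

\textbf{Type $A_{N-1}$.} For $N=2$ there is one column, which gives kind (III). Let $N\geq3$, and let $\Omega$ consist of the $a$-subsets. If $a\in\{1,N-1\}$, then $\Omega$ is a simplex, so $X_i=\Omega$. The group $W_i$ is the full symmetric group on its vertices, which gives kind (I).

Otherwise $2\leq a\leq N-2$. The intersection size of an $a$-subset with a fixed $b$-subset takes $1+\min(a,b,N-a,N-b)$ values. Having two values forces $b\in\{1,N-1\}$. Thus every $\lambda_j$ is a coordinate functional, which gives kind (III).

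\textbf{Type $B_r$.} All minuscule coweights are coordinate functionals, which gives kind (III).

\textbf{Type $C_r$.} The weights are $\pm\epsilon_k$, and by invariance every sign vector defines a column. As $X_i$ has the same affine hull as $\Omega$, it is a full antipodal code. This is kind (II).

\textbf{Type $D_r$.} First let $\Omega=\{\pm\epsilon_k\}$. A coordinate functional takes three values on $\Omega$, so the columns come from one or both parity classes of sign vectors. For odd $r$, negation exchanges the two classes, and they define the same splits. For even $r$, either class alone gives the half code, after renaming $g_1$ as $-g_1$ if necessary. So $X_i$ is a full or half antipodal code. No root is parallel to $\epsilon_k$, so no edge exchanges opposite symbols. This is kind (II).

Now let $\Omega$ be a parity class. For $r=4$, a triality automorphism reduces this to the previous case. For $r\geq5$, a coweight in $\{\pm\frac12\}^r$ takes the values $r/4-q/2$, where $q$ runs through the integers of one parity in $[0,r]$. There are at least three such values. So every $\lambda_j$ is a coordinate functional, which gives kind (III).

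\textbf{Exceptional types.} In $E_6$ and $E_7$, each $\lambda_j$ is a multiple of some $\mu\in\Omega$. The function $\ip\cdot\mu$ attains its maximum on $\Omega$ only at $\mu$. If it took two values, $\mu$ would be equally far from all other points of $\Omega$. By transitivity, $\Omega$ would be a regular simplex, with at most eight vertices. This contradicts $|\Omega|\in\{27,56\}$. Types $E_8$, $F_4$ and $G_2$ have no minuscule weights. \qed

\end{document}
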